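# The Cost of Validating Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a validation set can be overfitted by choosing among the checkpoints of gradient training. The bound of Kawaguchi, Kaelbling and Bengio charges $\sqrt{\ln T/m}$ for $T$ checkpoints and $m$ validation examples. For margin losses and $d$ trainable weights, we replace $\ln T$ by $\min\{\ln d,\ln\ln T\}$ in smooth convex training, even if the whole learning-rate schedule is tuned on the validation set. For homogeneous networks that keep a positive normalized training margin, we replace it by $\min\{d,\ln\ln\ln T\}$. Explicit examples show that both rates are optimal, and that at 99.5% training accuracy the original $\ln T$ is necessary.

## 1 Introduction

Validation gives guarantees for models that are too large for capacity-based theory. Kawaguchi et al. (2017, Section 4) make this precise with a bound of order $\sqrt{\ln|\mathcal F_{\rm val}|/m}$, where the set $\mathcal F_{\rm val}$ of candidate models may depend arbitrarily on the training data. In their example, $\mathcal F_{\rm val}$ contains the end-of-epoch checkpoints with at least 99.5% training accuracy. They bound its size by the number of epochs times the number of hyper-parameter settings, and expect the accuracy filter to reduce it considerably. They also observe that a search guided by validation data must pay for every model it could have visited. With two possible learning rates at each of $T$ steps, this means $2^T$ models.

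These counts ignore how the candidates were produced. We ask how far the bound can be improved by using the fact that they come from gradient descent. We answer this question up to constant factors in four settings, summarized in Section 3.

Section 4 treats convex training. Its main geometric result is that a convex gradient path in the unit ball of $\mathbb R^d$ is covered by $O(d/\epsilon^2)$ balls of radius $\epsilon$, however long it runs. Section 5 treats networks with ReLU units and max pooling. There the cost is logarithmic in the number of steps that violate a training margin, and triply logarithmic in the total number of steps. The appendix contains the proofs.

## 2 Background

Let $\mathcal L(w;x,y)\in[0,1]$ be a validation loss, continuous in $w\in\mathbb R^d$. Let $\mathcal R[w]$ be its expectation under a distribution $\mathbb P$, and let $\mathcal R_{\rm val}[w]$ be its average over $m$ i.i.d. draws. As in the validation bound of Kawaguchi et al., the training data and random seeds are fixed and arbitrary. For a set $W$ of weights that does not depend on the validation data, define
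$$
\Delta(W)=\mathbb E\sup_{w\in W}\big(\mathcal R[w]-\mathcal R_{\rm val}[w]\big)_+ .
$$
By McDiarmid's inequality, with probability at least $1-\delta$, every $w\in W$ satisfies
$$
\mathcal R[w]\le \mathcal R_{\rm val}[w]+\Delta(W)+\sqrt{\ln(1/\delta)/(2m)} .
$$

We write $|\cdot|$ for the Euclidean norm, $\hat w=w/|w|$, and $\mathcal N(W,\epsilon)$ for the least number of $\epsilon$-balls covering $W$. The letters $c,C$ denote positive absolute constants. Throughout, $T\ge16$.

**Assumption 1.** For some $G\ge1$ and all $w,w'$,
$$\|\mathcal L(w;x,y)-\mathcal L(w';x,y)\|_{\psi_2}\le G|w-w'|,$$
where $\|X\|_{\psi_2}=\inf\{s>0:\mathbb E e^{X^2/s^2}\le2\}$.

This covers losses that are Lipschitz in the weights, and Lipschitz losses of linear predictors on sub-Gaussian inputs. Our examples use the margin loss
$$\mathcal L(w;x,y)=\min\{1,(1-20\,yf(w;x))_+\},\tag{1}$$
which dominates the 0–1 loss of the predictor $f$. Several earlier approaches bear on $\Delta(W)$.

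The *similarity* approach improves the union bound when the candidates make similar predictions (Mania et al., 2019). The Rademacher variant in Kawaguchi et al. can also benefit from similarity. Neither determines how much similarity training enforces.

The *linear smoother* approach shows that tuning an ordered family of linear estimators has a cost independent of the size of the family (Kneip, 1994; Bellec and Yang, 2020). It relies on the structure of least squares.

The *path length* approach bounds the length of convex gradient paths independently of time (Manselli and Pucci, 1991; Daniilidis et al., 2015; Gupta et al., 2021). For general convex objectives, these bounds grow at least exponentially in $d$. The resulting bound on $\Delta$ is no better than $\sqrt{d/m}$, which already holds for the whole ball.

The *implicit bias* approach studies homogeneous networks after they fit the data. For gradient flow, it shows that a smoothed normalized margin increases, that the weights grow polylogarithmically, and that their direction converges (Lyu and Li, 2020; Ji and Telgarsky, 2020). We need a bound, uniform over networks, on how many different directions are visited along the way.

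## 3 The effective number of checkpoints

Fix the scale parameters defined here and below at $G=50$, $D=1$, $\Lambda=2$ and $\gamma=1/2$. Our results show that the worst-case value of $\Delta$ for runs of at most $T$ steps is of order $\min\{1,\sqrt{M/m}\}$, with $M$ as follows.

| Training problem | One run | All learning-rate schedules |
|---|---|---|
| Smooth convex | $\ln(2+\min\{d,\ln T\})$ | $\ln(2+\min\{d,\ln T\})$ |
| Homogeneous network, at most $B\le T$ margin violations | $\min\{d,\ \ln(2+B)+\ln\ln\ln T\}$ | $d$ |

The following standard lemma reduces both directions to geometry.

**Lemma 1.**

(i) Under Assumption 1,
$$\Delta(W)\le \frac C{\sqrt m}\Big(1+\int_0^1\sqrt{\ln\mathcal N(W,\epsilon/2G)}\,d\epsilon\Big).$$

(ii) If the losses of $N\ge1$ elements of $W$ on a random example are independent fair bits, then $\Delta(W)\ge c\min\{1,\sqrt{\ln(2N)/m}\}$.

In all our examples, the loss (1) equals the 0–1 loss at these $N$ elements. The lower bounds therefore also hold for classification error.

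## 4 Generalization bounds for convex training

Let the training objective $F:\mathbb R^d\to\mathbb R$ be convex with $\beta$-Lipschitz gradient. Fix $w_0$ within distance $D$ of a minimizer. A *run* is a finite sequence
$$w_{t+1}=w_t-\eta_t\nabla F(w_t),\qquad 0<\eta_t\le1/\beta .$$
Let $M_{\rm cvx}=\ln(2+\min\{d,\ln T\})$.

### 4.1 Covering a gradient path

A sequence is *self-contracted* if $|w_j-w_k|\le|w_i-w_k|$ whenever $i\le j\le k$. Runs are known to have this property (Gupta et al., 2021).

**Theorem 2.** Every finite self-contracted sequence in $\mathbb R^d$ of diameter at most $H$ can be covered by $1+d(1+2H^2/\epsilon^2)$ balls of radius $\epsilon$.

*Proof idea.* The absolute inner products of one increment with all earlier increments sum to at most $H^2$. Long increments are thus nearly orthogonal on average, and the dimension limits their number. See Appendix A2. □

### 4.2 A tight bound for all learning-rate schedules

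**Theorem 3.** Suppose that Assumption 1 holds.

(i) The iterates $W$ of one run of at most $T$ steps satisfy
$$\Delta(W)\le C\sqrt{\frac{M_{\rm cvx}+\ln(1+GD)}m}.$$

(ii) The union $W_{\rm all}$ of all runs of at most $T$ steps satisfies
$$\Delta(W_{\rm all})\le C\,\frac{\sqrt{M_{\rm cvx}}+GD}{\sqrt m}.$$

*Proof idea.* Up to error $O(\epsilon D)$, a schedule matters only through its duration and $O(\epsilon^{-3/2})$ of its steps. The entropy of this description has an integrable square root. Theorem 2 and a length estimate then cover each representative run. See Appendix A3. □

Statement (ii) allows every learning rate, as well as the stopping time, to be chosen with full access to the validation set. It applies, for example, to training the last layer of a network with a smooth convex loss.

**Theorem 4.** For all $d,T,m$, there are a convex objective with $\beta=D=1$ and a distribution $\mathbb P$ with the following properties. The loss (1) of the linear predictor $\langle w,x\rangle$ satisfies Assumption 1 with $G=50$. The first $T$ steps of gradient descent with $\eta_t=1$ give
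$$\Delta(W)\ge c\min\{1,\sqrt{M_{\rm cvx}/m}\}.$$

The example spirals through new directions while barely approaching the origin. This idea comes from the counterexamples to strong convergence of Baillon (1978) and Güler (1991). Our contribution is a finite-dimensional version with the required step count.

**Remark 5.** For quadratic $F$ with minimizer $w^*$, each eigencoordinate of $w_t-w^*$ shrinks without changing sign. Hence $|w_s-w_t|^2\le|w_s-w^*|^2-|w_t-w^*|^2$ for $s<t$, and a run is covered by $1+D^2/\epsilon^2$ balls. The proof of Theorem 3 then gives $1$ in place of $M_{\rm cvx}$. Theorem 4 shows that this cost-free tuning does not extend to general convex training.

## 5 Analyses of neural networks

### 5.1 A bound via margin violations

Let $f(w;x)$ be positively homogeneous of degree $L\ge1$ in $w$. Let $g(w;x)$ be the gradient returned by back-propagation. We use only that, on training inputs,
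$$\langle g(w;x),w\rangle=Lf(w;x),\qquad |g(w;x)|\le\Lambda|w|^{L-1},$$
for some $\Lambda\ge1$. These properties hold for layered networks without biases, with ReLU units, convolutions and max pooling.

Train with the logistic or exponential loss, averaged over arbitrary mini-batches, using learning rates in $(0,1]$. Fix $\gamma\in(0,1]$. Call step $t$ a *violation* if its mini-batch contains an example with $yf(\hat w_t;x)<\gamma$. Violations can be counted during training. We validate the normalized weights $\hat w_t$, which define the same classifiers as $w_t$.

**Theorem 6.** Suppose that Assumption 1 holds. Consider a run with at most $T$ steps, at most $B$ violations, and $|w_t|\ge1$ throughout. Then $W=\{\hat w_t\}_t$ satisfies
$$
\Delta(W)\le C\sqrt{\frac{\min\{d\ln(2G),\ \ln(2+B)+\ln\ln\ln T+\ln(G\Lambda/\gamma)\}}m}.
$$
The bound with $d\ln(2G)$ holds for every subset of the unit sphere.

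*Proof idea.* A step that is not a violation can turn the weights only by also increasing their norm. Once the norm is of order $\ln T$, the gradients are negligible. The direction therefore travels a distance $O(\ln\ln T)$ between violations. This adapts the norm-growth mechanism of Lyu and Li (2020) to discrete, nonsmooth training. See Appendix A5. □

### 5.2 Matching examples

All three examples use one convolutional filter $w\in\mathbb R^d$, followed by ReLU, two max-pooling units and a fixed readout:
$$
f(w;x)=\max_j\langle w,x_j\rangle_+-\max_j\langle w,x'_j\rangle_+ .\tag{2}
$$
The input consists of patches $x_j,x'_j$ of norm at most one. Thus $L=1$ and $\Lambda=2$, and the loss (1) satisfies Assumption 1 with $G=50$. We take $\gamma=1/2$.

**Theorem 7.** Fix $d,T,m$ and an integer $B\ge0$. In each case below, there are training data, an initialization and a distribution $\mathbb P$ for which logistic training of (2) keeps $|w_t|\ge1$ and gives $\Delta(W)\ge c\min\{1,\sqrt{M/m}\}$.

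(i) $W$ is one full-batch run with learning rate 1, at most $T$ steps and no violations. Here $M=\min\{d,\ln\ln\ln T\}$.

(ii) $W$ is one full-batch run with learning rate 1, at most $B$ steps, and training accuracy 99.5% at every checkpoint. Here $M=\min\{d,\ln(2+B)\}$.

(iii) $W$ is a union of runs with at most two mini-batch steps and no violations, which differ only in their first learning rate. Here $M=d$.

*Proof idea.* Place the patches of one training input along a long curve on the sphere, with slowly increasing norms. Training pulls the filter toward the active patch, and a later patch takes over before it arrives. The filter is forced to follow the whole curve. Adding one misclassified example keeps its norm bounded, which reduces the travel time from doubly exponential to polynomial. See Appendix A6. □

Statements (i) and (ii) together match Theorem 6. With $B=T$, statement (ii) shows that the 99.5% filter of Kawaguchi et al. gives no worst-case improvement in the order of their bound. Statement (iii) shows that Theorem 3(ii) has no analogue for these networks.

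## 6 Discussions and open problems

Our results concern orders of growth. We have not optimized constants, and for short runs the original bound may be numerically smaller. The lower bounds are for specified training problems, as allowed in that bound, and do not assert the same behavior for a large i.i.d. training sample. The network examples use weight sharing and inputs with many patches.

Some continuity assumption is needed for the upper bounds. A diagonal quadratic objective can produce $w_t=(\lambda_1^t,\dots,\lambda_d^t)$ with distinct $\lambda_i\in(0,1)$. For $d>T$, these vectors are linearly independent, so linear classifiers realize every error pattern across the checkpoints. For the plain 0–1 loss, Lemma 1(ii) then restores $\ln T$.

**Open Problem 1.** Determine the worst-case order of $\Delta$ for convex training when both learning rates and momentum are tuned on the validation set.

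**Open Problem 2.** Decide whether the lower bound in Theorem 7(i) is attained by fully connected networks with Gaussian initialization.

## References

- Baillon, J.-B. (1978). Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*
- Bellec, P. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*.
- Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*
- Gupta, C., Balakrishnan, S. and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *JMLR*.
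- Ji, Z. and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kawaguchi, K., Kaelbling, L. P. and Bengio, Y. (2017). Generalization in deep learning. arXiv:1710.05468.
- Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*
- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mania, H., Miller, J., Schmidt, L., Hardt, M. and Recht, B. (2019). Model similarity mitigates test set overuse. *NeurIPS*.
- Manselli, P. and Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*.
- Nochetto, R., Savaré, G. and Verdi, C. (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Appendix: Proofs

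### A1 Proof of Lemma 1

(i) Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) states that a centered process with $\|X_w-X_{w'}\|_{\psi_2}\le K\varrho(w,w')$ satisfies
$$\mathbb E\sup_wX_w\le CK\int_0^\infty\sqrt{\ln\mathcal N_\varrho(\epsilon)}\,d\epsilon,$$
where $\mathcal N_\varrho$ is the covering number in the metric $\varrho$. For $X_w=\mathcal R[w]-\mathcal R_{\rm val}[w]$, the hypothesis holds with $K=C/\sqrt m$ and $\varrho=\min\{1,G|w-w'|\}$. Taking the positive part adds at most $\mathbb E|X_{w'}|\le1/\sqrt m$, for any fixed $w'\in W$.

(ii) The $N$ deviations have the form $Y_a/(2m)$, where the $Y_a$ are independent sums of $m$ random signs. Let $k=\min\{m,1+\lfloor\log_{11}N\rfloor\}$, and split the signs into $k$ blocks of size at least $m/(2k)$. By symmetry and the Paley–Zygmund inequality, a block of size $b$ sums to at least $\sqrt b/2$ with probability at least $3/32>1/11$. Hence $Y_a\ge\sqrt{mk/8}$ with probability at least $11^{-k}\ge1/(11N)$. This happens for some $a$ with probability at least $1-e^{-1/11}$. ∎

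### A2 Proof of Theorem 2

Select the first point, and repeatedly select the next point at distance more than $\epsilon$ from the last selected one. The selected points $z_0,\dots,z_N$ are self-contracted, and their $\epsilon$-balls cover the sequence.

Put $h_i=z_{i+1}-z_i$. For $i<k$, define
$$Q_{ik}=|z_i-z_k|^2-|z_{i+1}-z_k|^2=\langle h_i,\,2z_k-z_i-z_{i+1}\rangle .$$
These numbers are nonnegative, and $\sum_{i<k}Q_{ik}\le H^2$ by telescoping. Since $2\langle h_i,h_k\rangle=Q_{i,k+1}-Q_{ik}$,
$$\sum_{i<k}|\langle h_i,h_k\rangle|\le H^2\qquad\text{for every }k<N.$$
Let $\Gamma$ be the Gram matrix of the $N$ unit vectors $\hat h_i$. It has trace $N$ and rank at most $d$. Also, $\Gamma_{ik}^2\le|\Gamma_{ik}|\le|\langle h_i,h_k\rangle|/\epsilon^2$. Cauchy–Schwarz applied to its eigenvalues gives
$$N^2/d\le\operatorname{tr}\Gamma^2\le N+2NH^2/\epsilon^2 .$$
Thus $N\le d(1+2H^2/\epsilon^2)$. ∎

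### A3 Proof of Theorem 3

Rescale so that $\beta=D=1$ and $\min F=0$. This replaces $G$ by $GD$. Write $F_t=F(w_t)$, $g_t=\nabla F(w_t)$ and $s_t=\sum_{i<t}\eta_i$.

**One run.** Smoothness and convexity give, for every $z$,
$$
\eta_t|g_t|^2\le2(F_t-F_{t+1}),\qquad |w_{t+1}-z|^2\le|w_t-z|^2-2\eta_t(F_{t+1}-F(z)).
$$
Taking $z$ to be a later iterate shows that the run is self-contracted. Taking $z$ to be the given minimizer shows that the run stays in a unit ball around it, and that $\sum_t\eta_tF_{t+1}\le1/2$. In particular, $|g_t|\le1$. Since $F_0\le1/2$, summation by parts gives
$$
\sum_t\eta_t|g_t|^2\le1,\qquad\sum_t\eta_t(1+s_t)|g_t|^2\le2F_0+2\sum_t\eta_tF_{t+1}\le2.\tag{3}
$$
If the total duration is $s=\sum_t\eta_t$, then $\sum_t\eta_t/(1+s_t)\le2\ln(1+s)$. By Cauchy–Schwarz, the run has length at most $2\sqrt{\ln(1+s)}$. Together with Theorem 2, this yields
$$
\mathcal N(W,\epsilon)\le1+\min\Big\{d(1+8/\epsilon^2),\ 2\sqrt{\ln(1+s)}/\epsilon\Big\}.\tag{4}
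$$
As $s\le T$, Lemma 1(i) proves (i).

**Comparing two runs.** We use the method of Nochetto et al. (2000), here for explicit steps. Smooth convex functions satisfy
$$|\nabla F(w)-\nabla F(w')|^2\le\langle\nabla F(w)-\nabla F(w'),w-w'\rangle .$$
It follows that each map $w\mapsto w-\eta\nabla F(w)$ with $0<\eta\le1$ is nonexpansive. It also follows that $A_t:=\langle g_t-g_{t+1},g_t\rangle\ge|g_t-g_{t+1}|^2$. Therefore
$$|g_t|^2-|g_{t+1}|^2=2A_t-|g_t-g_{t+1}|^2\ge A_t\ge0.$$
Since $\sum_{i<t}\eta_i(1+s_i)\ge s_t^2/2$, this monotonicity and (3) give $|g_t|\le2/s_t$.

Interpolate by $w(s)=w_t-(s-s_t)g_t$ on $[s_t,s_{t+1}]$. On this interval, put
$$e(s)=F(w(s))-F_t-\langle g_t,w(s)-w_t\rangle .$$
This function is convex, nonnegative and zero at $s_t$. Its value at $s_{t+1}$ is at most $\langle g_{t+1}-g_t,w_{t+1}-w_t\rangle=\eta_tA_t$. Its integral over the step is thus at most
$$E_t:=\eta_t^2\big(|g_t|^2-|g_{t+1}|^2\big).$$
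For every $z$, convexity gives $F(z)\ge F(w(s))+\langle g_t,z-w(s)\rangle-e(s)$. Apply this to two interpolated runs, each with the other as $z$, and add. While both advance, from any two starting times, we get almost everywhere
$$
\tfrac d{ds}|w-w'|^2\le2(e+e').\tag{5}
$$

**Describing a schedule.** Fix $\epsilon\in(0,1]$. Call a step *long* if $s_t\le1/\epsilon$ and $\eta_t>\epsilon\sqrt{1+s_t}$, and *short* otherwise.

The steps with $s_t>1/\epsilon$ have total $E_t$ at most $4\epsilon^2$, by telescoping. The remaining short steps have total at most
$$
\epsilon^2\sum_t(1+s_t)(|g_t|^2-|g_{t+1}|^2)\le\epsilon^2\Big(|g_0|^2+\sum_t\eta_t|g_{t+1}|^2\Big)\le2\epsilon^2 .
$$
So $\sum_{\rm short}E_t\le6\epsilon^2$ in every run.

Each long step increases $\sqrt{1+s}$ by at least $\epsilon/3$ and ends with $1+s\le3/\epsilon$. Hence there are at most $K=6\epsilon^{-3/2}$ long steps.

The *signature* of a run lists, for each long step, its size and the duration of the stretch of short steps just before it. Both are rounded down to multiples of $\epsilon/K$. There are at most $(K+1)(1+K/\epsilon^2)^{2K}$ signatures.

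**Covering all runs.** For each signature that occurs, choose a run with that signature, truncated after its last long step (or at $w_0$ if there is none). Extend it by steps of size $\epsilon$ for a further duration between $T$ and $T+1$. The added steps are short, and this representative has duration at most $2T+1$.

Compare any run of at most $T$ steps with its representative, in the following order.

- On corresponding stretches before a long step, advance both for the smaller of the two durations and use (5). The leftover duration adds at most $\epsilon/K$ to their distance.
- On corresponding long steps, nonexpansiveness shows that the distance increases by at most $\epsilon/K$.
- On the final stretch, advance both until the given run ends, and use (5).

The uses of (5) add at most $24\epsilon^2$ to the squared distance in total. The other operations add at most $2\epsilon$ to the distance. Since $\sqrt{(a+b)^2+q}\le\sqrt{a^2+q}+b$ for $a,b,q\ge0$, the final distance is at most $(\sqrt{24}+2)\epsilon\le7\epsilon$. The point reached on the representative is within $\epsilon$ of one of its iterates. Applying (4) to each representative gives
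$$
\ln\mathcal N(W_{\rm all},9\epsilon)\le C\epsilon^{-3/2}\ln(3/\epsilon)+M_{\rm cvx}.
$$
One ball of radius 1 covers $W_{\rm all}$, and $\epsilon^{-3/4}\sqrt{\ln(3/\epsilon)}$ is integrable on $(0,1]$. Lemma 1(i) now proves (ii). ∎

### A4 Proof of Theorem 4

Set
$$n=\min\{d,1+\lfloor\log_3T\rfloor\},\qquad r=1-\frac1{2n},\qquad q=\frac{4r}{3+r^2}.$$
Then $1-q=(1-r)(3-r)/(3+r^2)\ge1/(4n)$. Also $q^3\le r$, because $(3+s)^3\ge64s$ on $[0,1]$.

The Gaussian kernel is positive definite, so there are unit vectors $u_0,\dots,u_{n-1}\in\mathbb R^d$ with $\langle u_j,u_k\rangle=q^{(j-k)^2}$. Define
$$p_k=r^ku_k,\qquad a_k=3^{-k}(p_k-p_{k+1}),\qquad K=\operatorname{conv}\{0,a_0,\dots,a_{n-2}\},$$
and
$$F(w)=\max_{a\in K}\big(\langle a,w\rangle-\tfrac12|a|^2\big).$$
This function is convex and is minimized at $0$. Its gradient is the projection onto $K$, which is 1-Lipschitz. Start at $w_0=p_0$.

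**The path.** We have $\langle a_{k+i},u_k\rangle=(r/3)^k\psi(i)$, where
$$\psi(i)=(r/3)^i\,q^{i^2}\,(1-rq^{2i+1}).$$
The definition of $q$ gives $\psi(-1)=\psi(0)=1-rq>0$. For $i\le-2$, we have $\psi(i)\le0$, because $q^3\le r$. For $i\ge1$,
$$\psi(i)\le3^{-i}\big(1-(rq)^{2i+1}\big)\le3^{-i}(2i+1)(1-rq)\le\psi(0).$$
Thus $a_k$ maximizes $\langle\cdot,z\rangle$ over $K$ at both $z=p_k$ and $z=p_{k+1}$, and hence for all $z$ on the segment between them. For such $z$, the projection of $z+a_k$ onto $K$ is $a_k$.

Gradient descent therefore moves from $p_k$ to $p_{k+1}$ in exactly $3^k$ steps. It visits all the $p_k$ within $3^{n-1}\le T$ steps.

**The distribution.** Let $I$ be the set of multiples of $\lceil4\sqrt n\rceil$ in $\{0,\dots,n-1\}$, so $|I|\ge\sqrt n/5$. In the Gram matrix of $(u_k)_{k\in I}$, each off-diagonal row sum is at most $2\sum_{i\ge1}e^{-4i^2}<0.04$.

Take $y=1$ and $x=\sum_{k\in I}\xi_ku_k$, with independent uniform signs $\xi_k$. For every $h$, the variable $\langle h,x\rangle$ is a Rademacher sum of variance at most $1.04|h|^2$. Its $\psi_2$ norm is at most $\sqrt{8/3}$ times its standard deviation. Hence Assumption 1 holds with $G=50$.

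Since $r^k\ge1/2$, we have $\xi_k\langle p_k,x\rangle\ge0.48$ for $k\in I$. The losses of these checkpoints are the independent fair bits $\mathbf 1\{\xi_k=-1\}$. Apply Lemma 1(ii), noting that $\ln(2|I|)\ge cM_{\rm cvx}$. ∎

### A5 Proof of Theorem 6

The unit sphere has covering number at most $(3/\epsilon)^d$ for $\epsilon\le1$. With Lemma 1(i), this gives the bound in $d$.

Put $\rho_t=|w_t|$ and $\kappa=\gamma/\Lambda\le1$. Consider a step that is not a violation. Its increment is $h=\sum_ib_iy_ig(w_t;x_i)$, where $b_i\ge0$ and $b:=\sum_ib_i\le e^{-\gamma\rho_t^L}$. Therefore
$$\langle h,\hat w_t\rangle\ge b\gamma\rho_t^{L-1},\qquad|h|\le b\Lambda\rho_t^{L-1}.$$
With $\tau=|h|/\rho_t$, we get $\rho_{t+1}/\rho_t\ge1+\kappa\tau$. Using $\ln(1+s)\ge s/2$ on $[0,1]$,
$$
|\hat w_{t+1}-\hat w_t|\le2\min\{\tau,1\}\le\frac4\kappa\min\Big\{\ln2,\ \ln\frac{\rho_{t+1}}{\rho_t}\Big\}.
$$

The violations split the iterates into at most $B+1$ stretches, on each of which $\rho_t$ is nondecreasing. Let $R=2\ln T/\gamma$. Within a stretch, the steps with $\rho_t\le R$ move the direction by at most $(4/\kappa)\ln(2R)$ in total. If $\rho_t>R$, then
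$$\tau\le\Lambda\rho_t^Le^{-\gamma\rho_t^L}\le\kappa^{-1}e^{-\gamma\rho_t^L/2}\le1/(\kappa T).$$
Each stretch of directions thus has length at most $\ell=(2+4\ln(2R))/\kappa$, and
$$\mathcal N(W,\epsilon)\le(B+1)(1+\ell/\epsilon).$$
Since $\ln(1+\ell)\le C(1+\ln(\Lambda/\gamma)+\ln\ln\ln T)$, Lemma 1(i) completes the proof. ∎

### A6 Proof of Theorem 7

Unused patches are set to zero, and training inputs use only the first pool. Write $\sigma(s)=1/(1+e^{-s})$.

Random sign vectors and Hoeffding's inequality give $\lfloor e^{d/1600}\rfloor$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/20$ in absolute value. We call such vectors *nearly orthogonal*.

Each validation distribution is built from finite sets $Z_1,\dots,Z_N$ of unit vectors. Draw independent uniform signs $\xi_a$. Put $Z_a$ in the first pool if $\xi_a=1$ and in the second pool otherwise, and set $y=1$. Maxima over random subsets of nearly orthogonal vectors were used similarly by Feldman (2016). By Lemma 1(ii), it suffices to have $\ln(2N)\ge cM$ and, for each $a$, a checkpoint $\hat w$ with
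$$\xi_af(\hat w;x)\ge1/20\quad\text{for all }\xi.\tag{6}$$
If $M$ is below an absolute constant, use a run with no steps and $Z_1=\{\hat w_0\}$. We may therefore assume that $M$ is large.

**The curve for (i) and (ii).** Take nearly orthogonal vectors $v_0,\dots,v_{2N}$, and join consecutive ones by geodesic arcs $A_1,\dots,A_{2N}$. Each arc has length at most 2. A point of $A_a$ equals $bv_{a-1}+b'v_a$, with $b,b'\ge0$ and $(b+b')^2\le40/19$. Hence points on arcs without a common endpoint have inner product at most $1/9$, and distance greater than 1.

Put $\alpha=1/(2000N)$, and divide each arc into $4000N$ equal pieces. This gives points $u_0,\dots,u_J$, with $J=8000N^2$ and $|u_{j+1}-u_j|\le\alpha$. The positive training input has patches
$$x_j=(1-3\alpha^2)^{J-j}u_j,$$
whose norms lie in $[0.99,1]$. Define $\mu(w)=\max_j\langle\hat w,x_j\rangle$, and call a maximizing index *active*. Start at $w_0=u_0$, so $\mu(w_0)\ge0.99$.

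Suppose that $\mu=\mu(w)\ge0.99$ and that $j<J$ is active. Then $|\hat w-u_j|>\alpha$, since otherwise
$$\langle\hat w,x_{j+1}\rangle\ge(1-2\alpha^2)|x_{j+1}|>|x_j|.$$
It follows that $|x_j|^2-\mu^2\ge\kappa:=\alpha^2/3$. For $z=\hat w+\tau x_j$ with $\tau>0$, we have $|z|\ge1+0.99\tau$ and
$$|x_j|^2|z|^2-\langle z,x_j\rangle^2=|x_j|^2-\mu^2.$$
Consequently,
$$
\mu(z)^2\ge\mu^2+\kappa\,(1-|z|^{-2}).\tag{7}
$$
Let $j(t)$ be the active index used at step $t$, with ties broken arbitrarily. Put $\rho_t=|w_t|$ and $\mu_t=\mu(w_t)$. Stop at the first time $t^*$ with $j(t^*)=J$.

**Travel time in (i).** Train on the positive example alone, so that
$$w_{t+1}=w_t+\sigma(-\mu_t\rho_t)\,x_{j(t)}.$$
Inductively, $\mu_t\ge0.99$ and $1\le\rho_{t+1}/\rho_t\le2$. In particular, there are no violations. Since $1-s^{-2}\ge\ln s$ on $[1,2]$, inequality (7) gives
$$\mu_{t+1}^2-\mu_t^2\ge\kappa\ln(\rho_{t+1}/\rho_t).$$
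As $\mu_t\le1$, we obtain $\rho_t\le e^{1/\kappa}$ for all $t\le t^*$.

On the other hand, $\rho_{t+1}-\rho_t\ge0.49e^{-\rho_t}$, so $e^{\rho_t}\ge0.49t$. Thus $t^*\le\exp(\exp(CN^2))$. We can take $N$ of order $\min\{e^{d/1600},\sqrt{\ln\ln T}\}$.

**Travel time in (ii).** Train on 199 copies of the positive example and one example with label $-1$. The patches of the latter form a $\zeta$-net of the unit sphere, with $\zeta\le\kappa$ chosen below. Its active patch is within $\zeta$ of $\hat w_t$. Hence
$$
w_{t+1}=(\rho_t-b')\hat w_t+b\,x_{j(t)}+h,
$$
where $b=0.995\,\sigma(-\mu_t\rho_t)$, $b'\in[0.0025,0.005]$ and $|h|\le\zeta$.

We show inductively that $\mu_t\ge0.99$ and $\rho_t\in[1,10]$. The norm changes by at most 1 per step. It increases when $\rho_t\le2$, since then $b\ge0.1$. It decreases when $\rho_t\ge9$, since then $b\le0.001$. So it stays in $[1,10]$.

Apply (7) with $\tau=b/(\rho_t-b')\ge0.09\,\sigma(-10)$. Without $h$, the update would increase $\mu^2$ by at least $c_1\kappa$, for an absolute constant $c_1\in(0,1)$. The term $h$ changes the direction by at most $3\zeta$, and hence changes $\mu^2$ by at most $6\zeta$. Choose $\zeta=c_1\kappa/12$. Then $\mu_t^2$ increases by at least $c_1\kappa/2$ at each step, which completes the induction and gives $t^*\le CN^2$.

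At every checkpoint, exactly the 199 positive examples are classified correctly. We can take $N$ of order $\min\{e^{d/1600},\sqrt B\}$.

**Every arc is visited.** In both cases, $\mu_t\ge0.99$ implies $|\hat w_t-u_{j(t)}|\le0.15$. Adding a positive multiple of $x_{j(t)}$ turns the direction toward $u_{j(t)}$. Therefore
$$|u_{j(t+1)}-u_{j(t)}|\le0.3+3\zeta<1,$$
with $\zeta=0$ in case (i). The first active point lies on $A_1$, because $v_0$ is at distance more than 1 from every other arc. The last lies on $A_{2N}$. No arc can be skipped.

Let $Z_a$ consist of the points $u_j$ on $A_{2a}$. At a time when $u_{j(t)}\in Z_a$, the largest inner product of $\hat w_t$ with $Z_a$ is at least $0.99$. Its inner product with any point of another $Z_b$ is at most $1/9+0.15$. This proves (6), and hence (i) and (ii).

**Two steps in (iii).** Take $N=\lfloor e^{(d-2)/1600}\rfloor$ nearly orthogonal vectors $v_1,\dots,v_N$ perpendicular to the coordinate vectors $e_1,e_2$. Start at $w_0=e_1$.

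The first mini-batch is a positive example with the single patch $(e_1+e_2)/\sqrt2$. Learning rate $a/N$ gives
$$w^{(a)}=e_1+\frac aN\,\sigma(-1/\sqrt2)\,\frac{e_1+e_2}{\sqrt2},\qquad a=1,\dots,N.$$
These vectors have distinct directions and norms in $[1,4/3]$.

The second mini-batch is a positive example with patches $(\hat w^{(b)}+v_b)/\sqrt2$ for $b=1,\dots,N$. At $w^{(a)}$, only patch $a$ is active. Both steps have normalized margin $1/\sqrt2$, so neither is a violation.

With learning rate 1, the second step adds patch $a$ with a coefficient in $[1/4,1/3]$. The result has norm in $[1,5/3]$. After normalization, its component perpendicular to $e_1,e_2$ is $\theta v_a$ with $\theta\ge1/10$. Taking $Z_a=\{v_a\}$ gives $\xi_af(\hat w;x)\ge\theta(1-1/20)\ge1/20$, which is (6). ∎
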